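# The Price of Malice in Tracking Time-varying Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two adversaries who move a target concept within an arbitrary set of legal concept sequences, while instances are drawn independently from a fixed distribution. A benign adversary fixes the sequence in advance, and a malicious one watches the tracker. Computation is unrestricted. For a known distribution, we show that mistake rate $\mu$ over $n$ steps against benign adversaries implies rate $O(\mu\log(1/\mu)+1/n)$ against malicious ones. The logarithm is necessary, already in the standard model of bounded drift. For other sequence spaces nearly all of it remains when the adversary sees only the hypotheses. It disappears under random label noise of constant rate. For an unknown distribution, we give a packing dimension that characterizes the spaces that can be PAC-tracked uniformly, against either adversary. Without uniformity the equivalence fails: we construct a space on which the mistake rate tends to 0 against benign adversaries and to 1/2 against a malicious one.

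## 1 INTRODUCTION

The aim of this paper is to find out how much harder a changing concept is to track when the changes can respond to the tracker. Both situations occur in practice. A machine wears in the same way whatever we have learned about it, but the senders of unwanted mail rewrite their messages after seeing which ones were caught.

Kuh, Petsche, and Rivest (1991) described the allowed changes by a *concept sequence space* and called these two kinds of adversary *benign* and *malicious*. For semicircles that drift by $\gamma$ per step, and an idealized tracker, they found mistake rates of order $\gamma^{1/2}$ against a malicious adversary and $\gamma^{2/3}$ against a benign random walk. They left the general model open and asked what dimension should be attached to the changes.

Helmbold and Long (1994) and Long (1999) showed that the worst-case rate for VC-dimension $v$ and drift $\gamma$ has order $\sqrt{v\gamma}$. Adaptive and efficient algorithms were given by Hanneke et al. (2015) and Ma et al. (2026). Closest to our setting, Bartlett et al. (2000) gave sufficient conditions for tracking general families of sequences that are fixed in advance.

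The two kinds of adversary have been compared in stochastic probing (Bradac et al., 2019), sample corruption (Blanc and Valiant, 2025), and calibration (Zou, 2026). In prediction with expert advice they are equally strong (Cesa-Bianchi and Lugosi, 2006), but that argument concerns only the learner's private coins. In tracking, the adversary also learns which instances were drawn, and hence what the tracker has failed to see. We know of no earlier comparison for a general concept sequence space.

Section 2 fixes the model. Section 3 shows that, for a known distribution, the worst-case price of malice is a factor $\Theta(\log(1/\mu))$. Section 4 removes knowledge of the distribution, characterizes uniform PAC-tracking, and shows that uniformity cannot be dropped. The upper bounds adapt classical packing and voting arguments. The lower bounds hide information from the tracker by secret sharing, and use no computational assumption.

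## 2 NOTATION & TERMINOLOGY

A concept is a subset of an instance space $X$, identified with its indicator function. For a distribution $D$ on $X$, let $d(c,c')=D\{x:c(x)\ne c'(x)\}$. A *concept sequence space* $\mathcal C$ is any nonempty set of infinite sequences of concepts, and $\mathcal C(n)$ is the set of their prefixes of length $n$. The distance between two sequences of length $n$ is
$$\Delta(\mathbf c,\mathbf c')=\sum_{t=1}^n d(c_t,c'_t).$$
The space is *shift-invariant* if deleting the first concept of a member gives a member. An example is the *$\gamma$-drift space* of a class $C$, which contains all sequences from $C$ with $d(c_t,c_{t+1})\le\gamma$ for every $t$.

At time $t$ the tracker holds a hypothesis $\hat c_{t-1}$, and:

1. the adversary chooses $c_t$ so that $(c_1,\dots,c_t)\in\mathcal C(t)$;
2. an instance $x_t$ is drawn from $D$, independently of everything so far;
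3. the tracker makes a *mistake* if $\hat c_{t-1}(x_t)\ne c_t(x_t)$;
4. the tracker receives $x_t$ and a label $a_t$, and forms $\hat c_t$.

The label is $c_t(x_t)$, flipped independently with probability $\eta<1/2$. We write $\theta=1-2\eta$. Only Observations 1 and 2 and Theorem 1 allow noise; elsewhere $\eta=0$. Trackers know $\mathcal C$ and $\eta$, may be randomized, and may use any hypothesis. We make the usual assumption that the maps and suprema below are measurable.

A *benign* adversary fixes its sequence in advance. Choosing it at random, independently of the examples, is no stronger. A *malicious* adversary may use all earlier examples and hypotheses, including $\hat c_{t-1}$.

Let $\mu_{\rm ben}(n,D)$ be the infimum, over trackers that know $n$ and $D$, of the worst-case expected fraction of mistakes in $n$ steps against benign adversaries. Define $\mu_{\rm mal}(n,D)$ likewise. Guessing shows that $\mu_{\rm ben}(n,D)\le1/2$. For a shift-invariant space, restarting the tracker shows that the optimal numbers of mistakes are subadditive in $n$. The rates therefore have limits, the *asymptotic mistake rates* $\mu_{\rm ben}$ and $\mu_{\rm mal}$.

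Logarithms are to base 2, and $h$ is the binary entropy function. We use the weighted majority algorithm of Littlestone and Warmuth (1994). If one of $N$ predictors makes $m$ mistakes in $n$ steps, its deterministic version makes $O(m+\log N)$. Its randomized version makes at most $m+O(\sqrt{n\log N})$ in expectation.

The *tracking dimension* $\mathrm{Tdim}(n,D)$ is the largest integer $k\ge0$ such that $\mathcal C(n)$ contains $2^k$ sequences at pairwise distance at least $k$. It is at most $n$ and is nondecreasing in $n$. If it equals $k$, a maximal set with pairwise distances at least $k+1$ has fewer than $2^{k+1}$ members, and every legal sequence is within $k+1$ of one of them. We call such a set a *net*. This balance between size and separation is familiar from statistics (Yang and Barron, 1999).

## 3 TRACKING UNDER A KNOWN DISTRIBUTION

In this section we turn a guarantee against benign adversaries into one against malicious adversaries, and then show that the loss is unavoidable. The first step is a packing argument of the kind that Benedek and Itai (1991) used for a fixed concept. Put $\psi(\mu)=h(\eta+\theta\mu)-h(\eta)$.

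**Observation 1.** *Let $\mu=\mu_{\rm ben}(n,D)$. If the members of $P\subseteq\mathcal C(n)$ have pairwise distances greater than $4\mu n$, then $\log|P|\le 2n\psi(\mu)+2$.*

*Proof.* We may assume that $P$ is finite and has at least two members. Let $\delta\le n$ be its smallest distance. Take $\mu<\mu'\le\delta/(4n)$ and a tracker with benign rate at most $\mu'$. Choose $\mathbf c$ uniformly from $P$, and let $e_t$ be the probability of a mistake at time $t$.

The prediction differs from $a_t$ with probability $\eta+\theta e_t$. So, given the tracker's coins, the earlier examples and $x_t$, the label carries at most $\psi(e_t)$ bits of information about $\mathbf c$. The coins and instances carry none. By concavity, the total is at most $n\psi(\mu')$.

By Markov's inequality, with probability at least 1/2 the sequence $(\hat c_0,\dots,\hat c_{n-1})$ is at distance less than $\delta/2$ from $\mathbf c$, and so identifies it. Fano's inequality gives $\frac12\log|P|-1\le n\psi(\mu')$. Let $\mu'$ decrease to $\mu$. ∎

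Next we vote over a finite set of sequences. The member nearest to the target may depend on the instances drawn, so we must control all members at once.

**Observation 2.** *Let $G$ be a finite nonempty set of length $n$ concept sequences, legal or not. There is a deterministic tracker, which does not use $D$, whose expected number of mistakes against any malicious adversary is at most*
$$6\,\mathbb E\min_{\mathbf g\in G}\Delta(\mathbf c,\mathbf g)+6\theta^{-2}\log|G|.$$

*Proof.* Start each $\mathbf g$ with weight 1, multiply its weight by $\beta=(2-\theta)/(2+\theta)$ whenever $g_t(x_t)\ne a_t$, and predict by weighted majority. If $\bar e_t$ is the weighted average of $d(c_t,g_t)$ before this update, the conditional probability of a mistake is at most $2\bar e_t$.

Let $v_t(\mathbf g)$ be the weight after $t$ steps, divided by $\beta$ once for each flipped label, and let $V_t=\sum_{\mathbf g}v_t(\mathbf g)$. If $g_t(x_t)=c_t(x_t)$, then $v(\mathbf g)$ is unchanged. Otherwise it is multiplied by $\xi_t$, which is $1/\beta$ if the label is flipped and $\beta$ if not. Direct calculation gives
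$$\mathbb E\xi_t=1-b,\qquad \mathbb E\xi_t^{-1}=1+3b,\qquad b=\frac{2\theta^2}{4-\theta^2}\ge\frac{\theta^2}{2}.$$
Given everything up to the choice of $c_t$, the ratio $V_t/V_{t-1}$ has mean $1-b\bar e_t$. Hence
$$b\,\mathbb E\sum_t\bar e_t\le\ln|G|-\mathbb E\ln V_n.$$

For each $\mathbf g$, the process $v_t(\mathbf g)^{-1}\exp\bigl(-3b\sum_{s\le t}d(c_s,g_s)\bigr)$ is a supermartingale starting at 1. The sum $Z$ of these processes at time $n$ thus satisfies $\mathbb E\ln Z\le\ln|G|$. For every $\mathbf g$,
$$-\ln V_n\le-\ln v_n(\mathbf g)\le\ln Z+3b\,\Delta(\mathbf c,\mathbf g).$$
Therefore $\mathbb E\sum_t\bar e_t\le3\,\mathbb E\min_{\mathbf g}\Delta(\mathbf c,\mathbf g)+4\theta^{-2}\ln|G|$, and doubling gives the claim. ∎

**Theorem 1.** *Let $\mathcal C$, $D$ and $n$ be arbitrary, and put $\mu=\mu_{\rm ben}(n,D)$ and $k=\mathrm{Tdim}(n,D)$. Without noise,*
$$\mu\le\mu_{\rm mal}(n,D)\le24\,h(\mu)+\frac{12}{n},\qquad \frac{n\,\mu_{\rm mal}(n,D)}{12}-1\le k\le2n\,h(\mu)+2.$$
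*With noise rate $0<\eta<1/2$,*
$$\mu\le\mu_{\rm mal}(n,D)\le\Bigl(24+\frac{12}{\theta}\log\frac{1-\eta}{\eta}\Bigr)\mu+\frac{12}{\theta^2n},$$
*and $1+n\mu$, $1+n\mu_{\rm mal}(n,D)$ and $1+k$ agree within factors that depend only on $\eta$.*

*Proof.* Let $G\subseteq\mathcal C(n)$ be a maximal set with pairwise distances greater than $4\mu n$. The two observations give
$$\mu_{\rm mal}(n,D)\le24\mu+12\theta^{-2}\bigl(\psi(\mu)+1/n\bigr).$$
Observation 2 applied to a net gives $n\mu_{\rm mal}(n,D)\le12\theta^{-2}(k+1)$. Observation 1 gives $k\le\max\{4\mu n,\,2n\psi(\mu)+2\}$. Without noise, $\psi(\mu)=h(\mu)\ge2\mu$. With noise, concavity gives $\psi(\mu)\le\theta\mu\log\frac{1-\eta}{\eta}$. ∎

In particular, if a family of shift-invariant spaces has $\mu_{\rm ben}=\gamma^{\alpha+o(1)}$ as $\gamma\to0$, then also $\mu_{\rm mal}=\gamma^{\alpha+o(1)}$. A particular benign adversary, such as a random walk, can be much easier than a malicious one, but the hardest benign adversary has the same exponent.

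The logarithm enters because one surprising label can carry about $\log(1/\mu)$ bits at the cost of one mistake. We now build a class in which the tracker learns a secret in this cheap way against a benign adversary, but must learn it bit by bit against a malicious one.

**Theorem 2.** *There is a constant $a>0$ such that, for every sufficiently small $\gamma$, some finite concept class and distribution have a $\gamma$-drift space with*
$$\mu_{\rm ben}\le\gamma\qquad\text{and}\qquad\mu_{\rm mal}\ge a\,\gamma\log(1/\gamma).$$

*Proof.* Put $p=\gamma/17$. Let $k$ be the largest multiple of 100 with $2k2^kp\le1$, and put $\ell=k/100$ and $\tau=\lceil3/p\rceil$. For small $\gamma$ we have $k=\Theta(\log(1/\gamma))$ and $0.04\le(1-p)^\tau\le0.05$.

Identify the field $F$ of size $2^k$ with the $k$-bit strings and with the subsets of $\{1,\dots,k\}$. As in the secret sharing of McEliece and Sarwate (1981), use a Reed–Solomon code over $F$ that appends $\ell$ check symbols to $2\ell$ message symbols. Any $2\ell$ of the $3\ell$ symbols may take arbitrary values, and they determine the rest. Thus up to $\ell/2$ errors can be corrected. For $z\in F^k$ and a set $T$ of $2\ell$ indices, let $y$ be the check symbols of the message $z_T$. The *secret* $\sigma$ is the first $\ell$ symbols of $z_T$, read as $k\ell$ bits.

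*The class.* The instance space has the following parts.

- There are $k+\ell+1$ *registers*. Each is a copy of $F$ whose points have probability $p$.
- The *clock* has points $0,\dots,k$, each of probability $p$.
- The *display* has $k$ groups of $\ell$ points, each of probability $p/\ell$. There is one point for each bit of $\sigma$.
- The *control region*, described below, has probability $48p$.
- The remaining probability is on a point that is always negative.

The concepts are indexed by the nodes of a rooted tree. A *slot* is a path of $\tau$ nodes. From the root hangs, for each $z\in F^k$, a path of $k$ slots. The nodes of its $i$th slot *show* the point $z_i$ of register $i$.

From the end of this path hangs, for each $T$, a path of $\ell+2k$ slots. The first $\ell$ show $y_1,\dots,y_\ell$ in registers $k+1,\dots,k+\ell$. The next $k$ all show $T$ in the last register. The final $k$ have *clock values* $1,\dots,k$, and all other nodes have clock value 0. A node with clock value $i$ shows clock point $i$, and also those display points in groups $1,\dots,i$ whose bit of $\sigma$ is 1.

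A point of the control region is an assignment of a bit to every node and to a fictitious parent of the root. All assignments are equally likely. The concept of a node $v$ consists of the points it shows and the assignments that give 1 to both $v$ and its parent.

A parent and child differ on mass $12p$ in the control region and at most $5p$ elsewhere, so moving between them is legal. Two distinct nodes that are neither siblings nor parent and child differ on mass $18p>\gamma$ in the control region. Hence the depth changes by at most one per step, and

(∗) a legal sequence can enter the set of proper descendants of a node $w$ only from $w$ itself.

*Benign adversaries.* The tracker stores the last positive example from each register and from the clock. It reads $T$ from the last register and decodes the corresponding $3\ell$ stored symbols to get an estimate $\hat\sigma$, which is arbitrary if this fails. If the stored clock value is $\hat\imath$, it predicts according to $\hat\sigma$ on display groups $1,\dots,\hat\imath$, and predicts 0 elsewhere.

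Suppose that the memory starts with the clock value of $c_1$ and the register values belonging to some leaf at or below $c_1$. There are finitely many initializations, so randomized weighted majority removes this assumption without changing the asymptotic rate.

Fix a legal sequence and a time $t$, with active node $v$ and clock value $i$. The probability of a mistake is at most
$$14p+p\,\mathbb E|i-\hat\imath|+kp\Pr(i>0,\ \hat\sigma\ne\sigma).\tag{1}$$
The age $A$ of the stored clock value has mean at most $1/p$, and $|i-\hat\imath|\le1+A/\tau$. So the second term is at most $4p/3$.

Suppose that $i>0$. Fix a register, and let $w$ be the highest ancestor of $v$ that uses it. All nodes at or below $w$ that use this register show the same point. If the sequence has always been strictly below $w$, the stored value is right. Otherwise, by (∗), it has visited $w$ and stayed below $w$ since its last visit. From that visit on, it has passed through every ancestor of $v$ that uses the register.

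This gives $\tau$ times, or $k\tau$ for the last register, at each of which the right point is drawn with probability $p$. One success makes the stored value right. These times are fixed in advance and are disjoint for different registers. By Hoeffding's inequality, decoding fails with probability at most $e^{-0.08\ell}+0.05^k\le1/k$. Hence (1) is at most $17p=\gamma$.

*A malicious adversary.* The adversary repeats the following cycle, of length at most $7k\tau$. It chooses $z$ uniformly and descends from the root. After $k$ slots, it lets $T$ be the first $2\ell$ of registers $1,\dots,k$ that gave no positive example in this cycle. If there are too few, $T$ is arbitrary. It continues to the leaf, waits for $\ell\tau$ steps, and climbs back.

For $i\le k$, let $E_i$ be the set of points of register $i$ not drawn during slot $i$ of the descent. With probability $0.9-o(1)$ or more, all of the following hold.

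1. At least $2\ell$ indices have $z_i\in E_i$. These $k$ events are independent and have probability at least 0.04.
2. Every $|E_i|$ is at least $2^k/32$. Its mean is at least $0.04\cdot2^k$, and its variance is at most $2^k$ by negative correlation.
3. At least half of the display points are drawn during the wait. Each is missed with probability at most 0.05.
4. At most $k^{3/2}$ instances fall in the control region. The expected number is $O(k)$.

Condition on the earlier cycles, the tracker's coins, the instances of this cycle, the set $\{i:z_i\in E_i\}$, and all $z_i$ with $i\notin T$, in such a way that 1–4 hold. The labels in the first $k$ slots are now fixed, except in the control region. The message $z_T$ is uniform on $\prod_{i\in T}E_i$, which is at least a $2^{-10\ell}$ fraction of $F^{2\ell}$.

Fix any string of labels for the control instances, and consider an auxiliary run in which $z_T$ is uniform on all of $F^{2\ell}$. The tracker receives that string in the control region. Elsewhere it receives the fixed labels during the first $k$ slots, and afterwards, up to the end of the wait, the labels determined by $y$, $T$ and $\sigma$.

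In this run $\sigma$ is uniform and independent of $y$. The first time a display point is drawn while its group is switched on, its label is a fair coin independent of the past. There are at least $k\ell/2$ such times. By Hoeffding's inequality, the probability of fewer than $k\ell/8$ mistakes at these times is at most $e^{-k\ell/16}$.

For each possible $z_T$, the real run agrees with the auxiliary run for some control string. Its probability of fewer than $k\ell/8$ mistakes is therefore at most
$$2^{10\ell+k^{3/2}}e^{-k\ell/16}=o(1).$$
Each cycle thus costs at least $k\ell/16$ expected mistakes, and $\mu_{\rm mal}\ge\ell/(112\tau)=\Omega(\gamma\log(1/\gamma))$. ∎

This adversary looks at the examples. One might hope that a tracker which keeps its examples secret can avoid the logarithm. In general it cannot, because accurate hypotheses reveal what it knows. We use traitor tracing (Chor et al., 1994) with the fingerprinting method of Tardos (2008), applied interactively as by Steinke and Ullman (2015).

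**Theorem 3.** *For infinitely many $n$ there are a space $\mathcal C$ and a uniform distribution on a finite set with the following property. Some tracker makes $O((\log\log n)^{11})$ expected mistakes in $n$ steps against every benign adversary. An adversary that sees only the hypotheses forces $\Omega(\log n)$ expected mistakes from every tracker.*

*Proof.* Let $r$ be large and $R=r^{10}$. Let $k=RL$ be the largest multiple of $R$ not exceeding $e^{r/4}$. Let $X=\{0,1\}^{2k}$ and $q=|X|$.

A legal sequence starts with singletons $\{z_1\},\dots,\{z_r\}$, each held for $q$ steps. The *key* $w_i$ is the first $k$ bits of $z_i$. Then come $R$ rounds. A round presents, for each $i\le r$, an $L$-bit *ciphertext*, padded with zeros and held as a singleton for $kq$ steps. It ends with $L$ *quiz* steps, in each of which the concept is $\emptyset$ or $X$. The total length $n$ satisfies $\log n\sim2k$, and later concepts are empty.

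Let $b\in\{0,1\}^k$ list the quiz labels. Let $v_i\in\{0,1\}^k$ be the concatenated ciphertexts of index $i$, added modulo 2 to $w_i$. We require that at least $r/4$ of the $v_i$ differ from $b$ in at most $2R$ positions.

Each singleton costs at most one mistake if the tracker predicts 0 until it finds the point. Against a fixed sequence, it finds all ciphertexts and the key of one of these $r/4$ indices, except with probability $rRe^{-k}+e^{-r/4}\le2/k$. Weighted majority over the known $v_i$ then makes $O(R)$ mistakes on the quizzes. The expected total is $O(rR)=O((\log\log n)^{11})$.

The malicious adversary chooses the $z_i$ and $b$ uniformly. Each index starts *active*, with score 0. At the start of a round, each of its $L$ positions $s$ is independently made a *test* with probability $1/L$. The adversary then chooses ciphertexts that give the following bits.

- If $s$ is not a test, $v_{i,s}=b_s$ for every active $i$.
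- If $s$ is a test, it draws $\pi$ uniformly from $[r^{-2},1-r^{-2}]$. The active $v_{i,s}$ are independent bits of mean $\pi$.
- For inactive $i$, $v_{i,s}=0$.

Let $f_s$ be the probability mass of the hypothesis used at quiz step $s$. At a test, the score of each active $i$ changes by $f_s\phi_i$, where $\phi_i=(v_{i,s}-\pi)/(\pi(1-\pi))$. Note that $|\phi_i|\le r^2$. An index whose score exceeds $r^8$ at the end of a round becomes inactive for good.

We first analyze this strategy without regard to legality. Fix all random choices except the adversary's choices for position $s$. Then $f_s$ is a function of the active bits $v_{i,s}$. Put $\alpha_s=f_s(1,\dots,1)-f_s(0,\dots,0)$. The probability of a mistake at $s$ is at least $(1-1/L)(1-\alpha_s)/2$.

Let $g(\pi)$ be the mean of $f_s$ under independent bits of mean $\pi$. Differentiation gives $g'(\pi)=\mathbb E_\pi[f_s\sum_i\phi_i]$. So the expected change in the total score at $s$ is
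$$\frac{g(1-r^{-2})-g(r^{-2})}{L(1-2r^{-2})}\ge\frac{\alpha_s-2/r}{L(1-2r^{-2})}.$$
Each final score is at most $r^8$ plus $r^2$ times the largest number of tests in a round. That number has mean at most $\sqrt{2R}$, since each round's count has second moment at most 2. The expected total score is thus at most $2r^9$. Summing over $s$ gives $\frac1k\sum_s\mathbb E\alpha_s\le4/r$. The tracker therefore makes at least $(1/2-o(1))k$ expected mistakes.

It remains to check legality. With probability $1-o(1)$ there are at most $2R$ tests, and at least $r/4$ of the $z_i$ are *missed*, that is, not drawn while they are held. It suffices to show that the missed indices stay active.

For a prefix $w\in\{0,1\}^k$, let $N_w$ count the points with that prefix that are not drawn while $z_i$ is held. Given the instances, the probability that $z_i$ is missed and $w_i=w$ is $N_w/q$. The $N_w$ have a common mean and variance at most $2^k$. So replacing each missed key by a fresh uniform string changes the joint law of the keys and the initial examples by at most $r2^{-k/2}$ in total variation.

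After this replacement, the test bits of a missed index have no influence on the tracker's view. Given the tests, the values $\pi$ and the $f_s$, its score is a stopped sum of independent terms of mean zero. With at most $2R$ tests their total variance is at most $2r^{14}$. By Kolmogorov's inequality the score ever exceeds $r^8$ with probability at most $2/r^2$.

The sequence is therefore legal with probability $1-o(1)$. The actual adversary follows the strategy until its next move would be illegal, and then takes any legal continuation. This loses $o(k)$ expected quiz mistakes. ∎

## 4 DISTRIBUTION-FREE TRACKING

In this section the space $\mathcal C$ is the same for all distributions, and the tracker does not know $D$. A tracker *PAC-tracks* $\mathcal C$ against a type of adversary if its expected fraction of mistakes in the first $n$ steps tends to 0, for every $D$ and every adversary of that type. By Markov's inequality, this is the $(\epsilon,\delta)$ condition of Kuh et al. (1991), applied to the hypothesis held just before each example. It PAC-tracks *uniformly* if the convergence is uniform over distributions and adversaries. A *memory-based* tracker computes its hypothesis from a sliding window of examples, with no clock.

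Put $K(n)=1+\max_D\mathrm{Tdim}(n,D)$. We build nets from past instances, as Lazaric and Munos (2012) do for a fixed class. The adversary has seen these instances, so the net must be good for all legal sequences at once. We show this by symmetrization with an offset (Liang et al., 2015).

**Observation 3.** *Let $U$ be the empirical distribution of $m$ independent instances from $D$, and let $G$ be a net of $\mathcal C(n)$ under $U$. If $J\subseteq\{1,\dots,n\}$ has at most $m$ elements, then, with $d$ measured under $D$,*
$$\mathbb E\sup_{\mathbf c\in\mathcal C(n)}\ \min_{\mathbf g\in G}\ \sum_{t\in J}d(c_t,g_t)\le21K(n).$$

*Proof.* Write $K=K(n)$. Let $f$ range over the functions $\sum_{t\in J}|c_t-c'_t|$ with $\mathbf c,\mathbf c'\in\mathcal C(n)$. They take values in $[0,m]$. Put $S=\sup_f(\mathbb E_Df-3\,\mathbb E_Uf)$. The supremum in the statement is at most $3K+S$, so it suffices to prove $\mathbb ES\le18K$.

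Introduce a second sample $x'_1,\dots,x'_m$, and exchange $x_i$ with $x'_i$ according to independent uniform signs $s_i$. Since
$$f(x'_i)-3f(x_i)=2\bigl(f(x'_i)-f(x_i)\bigr)-f(x'_i)-f(x_i),$$
we obtain
$$\mathbb ES\le2\,\mathbb E\sup_fY_f,\qquad Y_f=\frac1m\sum_{i=1}^m(2s_i-1)f(x_i).$$
Fix the $x_i$. Replacing $\mathbf c$ and $\mathbf c'$ by their nearest members of $G$ under $U$ changes $Y_f$ by at most $6K$, and leaves at most $4^K$ functions. For each of them, with $u_i=f(x_i)/m\in[0,1]$,
$$\mathbb E\,e^{Y_f/2}=\prod_ie^{-u_i/2}\cosh u_i\le1.$$
Their expected maximum is thus at most $2\ln4^K\le3K$. Hence $\mathbb ES\le2(6K+3K)$. ∎

**Theorem 4.** *For every space $\mathcal C$ there is a deterministic tracker, given neither $D$ nor $n$, that makes*
$$O\bigl(K\log(2+n/K)\bigr),\qquad K=K(2n),$$
*expected mistakes in the first $n$ steps against any malicious adversary. If $\mathcal C$ is shift-invariant, then for every $n$ a deterministic memory-based tracker with window $2n$ has asymptotic mistake rate at most $264K(n)/n$, for every $D$ and every malicious adversary.*

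*Proof.* For $m=1,2,4,\dots$, build a net of $\mathcal C(2m)$ from the first $m$ instances, and use Observation 2 at times $m+1,\dots,2m$. By Observation 3 this block costs at most $132K(2m)$ expected mistakes. The first step and the blocks with $m\le K$ contain at most $2K$ steps. There are $O(\log(2+n/K))$ further blocks up to time $n$.

For a shift-invariant space, let $P_s$ be the procedure that builds a net of $\mathcal C(n)$ from the instances at times $s-n+1,\dots,s$ and uses it at times $s+1,\dots,s+n$. It makes at most $132K(n)$ expected mistakes. At each time $t\ge2n$, exactly $n$ such procedures are running, and all can be recomputed from the last $2n$ examples. Predict by their majority vote. Each mistake of the vote is a mistake of at least $n/2$ procedures, so the expected total in $N$ steps is at most $2n+264K(n)N/n$. ∎

Suppose that $1/n\le\mu\le1/2$ and that $\mu_{\rm ben}(2n,D)\le\mu$ for every $D$. Theorems 1 and 4 give a single tracker with malicious rate $O(\mu\log^2(1/\mu))$ over $n$ steps. For a shift-invariant space they give a sliding window with asymptotic rate $O(\mu\log(1/\mu))$, so no explicit detection of changes is needed. They also give the analogue for concept sequences of the theorem of Blumer et al. (1989).

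**Theorem 5.** *For any concept sequence space $\mathcal C$, the following are equivalent.*

1. *$K(n)=o(n)$.*
2. *$\sup_D\mu_{\rm ben}(n,D)\to0$.*
3. *$\mathcal C$ can be PAC-tracked uniformly against benign adversaries.*
4. *$\mathcal C$ can be PAC-tracked uniformly against malicious adversaries.*

*Proof.* The implications $4\Rightarrow3\Rightarrow2$ are immediate. Theorem 1 gives $2\Rightarrow1$, and Theorem 4 gives $1\Rightarrow4$. ∎

The original definition of PAC-tracking allows the waiting time to depend on the distribution and the sequence. With this freedom, malice can make tracking impossible. We hide the concept in pairs of nearby instances and let the adversary revoke the pairs that have appeared. The use of collisions was suggested by a separation of Blanc and Valiant (2025) for estimating support size.

**Theorem 6.** *There is a space of sequences of closed subsets of the Cantor space that can be PAC-tracked against benign adversaries, although not uniformly, and has the following property. For every tracker, there are a distribution and a malicious adversary under which the fraction of mistakes tends to 1/2 almost surely.*

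*Proof.* For $j\ge1$, *epoch* $j$ consists of the times $4^{j-1}<t\le4^j$. Its *cells* are the $8^j$ binary strings of length $3j$. The cell of an infinite binary string $u$ is its prefix of that length. An *index* is a pair $(j,S)$, where $S$ is a set of at most $3^j$ cells.

A *codebook* $\omega$ assigns to each index a *key* $\kappa_{j,S}$, which has one bit for each cell. It also assigns a *pad* $\rho_{j,S,v}$ of the same size to each finite string $v$ of length at least $3j$. The instance $x_\omega(u)$ lists $u$ and, for each index and each $i\ge3j$, the *share*
$$\rho_{j,S,u[1..i]}\ \oplus\ u[i+1]\,\kappa_{j,S}.$$
The share is replaced by zeros if the cell of $u$ lies in $S$. If distinct strings lie in one cell outside $S$, adding their shares at their longest common prefix yields $\kappa_{j,S}$. We call this *decoding* the pair.

Let $X$ be the Cantor space of all bit arrays of this shape, and let $\Gamma_\omega$ be the closed set of all $x_\omega(u)$. The concept $c_{\omega,j,S}$ contains those $x_\omega(u)$ whose cell is outside $S$ and has bit 1 in $\kappa_{j,S}$. A legal sequence has $c_1=\emptyset$ and uses one codebook throughout. In epoch $j$ it has $c_t=c_{\omega,j,S_t}$, where the *schedule* $(S_t)$ is nondecreasing within the epoch.

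*Benign adversaries.* List the clopen subsets of $X$ as $A_1,A_2,\dots$. They approximate every Borel set under every distribution. In epoch $j$ the tracker uses Observation 2. A member of $G$ is specified by a schedule, a number $i\le j$, and a set $W_S$ of cells for each $S$ in the schedule. Its concept at time $t$ consists of the points of $A_i$ whose cell lies in $W_{S_t}$. We allow two kinds of $W_S$:

- any set of at most $j$ cells;
- the cells outside $S$ with bit 1 in the key decoded from some pair of instances seen before the epoch.

A schedule is described by at most $3^j$ pairs of a cell and a time. Hence $\log|G|=O(j^23^j)=o(4^j)$.

Fix $D$, a legal sequence, and $\epsilon>0$. Split the restriction of $D$ to $\Gamma_\omega$ into its atoms and a nonatomic part $\nu$. For large $j$, some $A_i$ with $i\le j$ is within $\epsilon$ of $\Gamma_\omega$, and the atoms other than the $j$ heaviest have total mass at most $\epsilon$. Consider a set $S$ in the true schedule.

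If $\nu$ gives mass at most $\epsilon$ to the cells outside $S$, take for $W_S$ the cells of the positive atoms among the $j$ heaviest. The error is at most $3\epsilon$.

Otherwise, with probability $1-o(1)$, at least $\epsilon4^{j-1}/2$ earlier instances come from $\nu$ and lie in cells outside $S$. They are almost surely distinct. By the birthday bound, $N$ independent draws from any one distribution on $8^j$ cells avoid a repeated cell with probability at most $\exp(-\binom N2/8^j)$. So with probability $1-o(1)$, uniformly in $S$, some pair decodes to the true key. The error is then at most $\epsilon$.

The sets $W_S$ can be chosen separately, so $\mathbb E\min_{\mathbf g}\Delta(\mathbf c,\mathbf g)\le(3\epsilon+o(1))4^j$ in epoch $j$. As $\epsilon$ is arbitrary, the epoch costs $o(4^j)$ expected mistakes, and the first $n$ steps cost $o(n)$.

*A malicious adversary.* Choose all bits of $\omega$ uniformly. Let $D_\omega$ be the law of $x_\omega(u)$ for uniform $u$, and write $x_t=x_\omega(u_t)$. In epoch $j$, let $S_t^*$ be the set of cells containing at least two of $u_1,\dots,u_{t-1}$. The adversary uses $S_t=S_t^*$ while $|S_t^*|\le3^j$. After that it keeps its previous set for the rest of the epoch, or uses $\emptyset$ if there is none.

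Call $t$ *good* if $|S_t^*|\le3^j$ and the cell of $u_t$ contains no earlier string. Since $\mathbb E|S_t^*|\le2^j$, a time in epoch $j$ is bad with probability at most $(2/3)^j+2^{-j}$. This is summable in $j$, so almost surely the bad times have density zero.

Condition on $u_1,\dots,u_t$, with $t$ good. Each cell outside $S_t$ contains at most one of these strings. The shares of $\kappa_{j,S_t}$ in $x_1,\dots,x_t$ therefore use distinct pads and are independent of that key. Earlier labels do not involve its bit at the cell of $u_t$. Hence $c_t(x_t)$ is a fair coin, given $x_t$ and all that the tracker has seen.

By the strong law for bounded martingale differences, the fraction of mistakes tends to 1/2 almost surely. By Fubini's theorem, this holds for almost every fixed $\omega$. Finally, Theorem 5 shows that the tracking against benign adversaries cannot be uniform. ∎

## 5 CONCLUSIONS AND FURTHER RESEARCH

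Under a known distribution, watching the tracker raises the asymptotic mistake rate by at most a factor of order $\log(1/\mu)$. Theorem 2 shows that this factor is attained under bounded drift, and Theorem 3 shows that in general keeping the examples secret saves at most a power of $\log\log(1/\mu)$. Under constant label noise the factor is a constant, and the tracking dimension determines the optimal number of mistakes up to constants.

Under an unknown distribution, the same dimension decides whether uniform tracking is feasible, for both adversaries. Theorem 6 shows that a guarantee which holds only in the limit, separately for each distribution and sequence, may give no protection against malice.

Several questions remain. We do not know whether the distribution-free rate $O(\mu\log^2(1/\mu))$ needs its second logarithm for spaces that are not shift-invariant. We have not determined the exact price when the adversary sees only hypotheses. Our general trackers vote over exponentially many sequences, and it would be useful to know for which spaces they can be made efficient.
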